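# The Value of Exploration in Dynamic Scheduling with Bayesian Updating of Rewards

Claude

*Autonomous unpublished manuscript*

A manager who is learning the service rewards of several customer classes may serve a class early in order to learn about it. Li, Peng, and Wu (2025) price this incentive with a Whittle index that looks ahead to the end of the busy period. We ask how much such exploration can earn over the whole life of the system. We study a preemptive single-server queue that starts empty, with known Poisson arrival rates, known exponential service rates, and load $\rho<1$. For any number of classes, any joint prior with finite mean rewards, and any discount rate $\gamma$, the greedy policy that applies the $r\mu$ rule to posterior means is within $C\gamma I/(1-\rho)^2$ of the Bayes-optimal reward. Here $I$ is the one-shot value of perfect information for pairwise comparisons of the classes, and $C$ depends on neither the reward model nor $\gamma$. With independent priors, the Whittle index policy satisfies a bound of the same form. For one known and one unknown class, we find the best possible constant for the greedy policy in closed form, and it has order $(1-\rho)^{-2}$. These bounds do not follow from small regret. In Bernoulli examples, the optimal policy trails an informed manager, and Thompson sampling trails the optimal policy, by amounts of strictly larger order than $\gamma$.

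*Key words:* Queueing Scheduling, Bayesian Learning, Whittle Index, Greedy Policy, Value of Information

## 1. Introduction

Service providers often rank customer groups by values that they are still estimating. A clinic revises its view of the benefit of treating a patient group as outcomes come in, and a bank does the same for the revenue from a customer segment. A scheduling decision then determines both which reward arrives next and which estimate improves next. It can pay to serve a group that currently looks worse.

Li, Peng, and Wu (2025), hereafter LPW, formalize this trade-off in a multi-class queue. Their Whittle index is a Gittins index whose stopping time cannot exceed the busy period of the class, so a longer queue strengthens the incentive to explore. They prove that the index policy is optimal with one known and one unknown class. With two unknown classes, their simulations place it close to the optimum and ahead of Thompson sampling.

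This paper asks what that incentive is worth in total. How much does a manager lose, against the Bayes-optimal policy, by never exploring and always serving the class that looks best? Two forces compete. A stable queue eventually serves everyone, so exploration only makes observations arrive sooner. However, two similar classes can remain hard to rank for an arbitrarily long time, and every busy period offers a new chance to profit from earlier information.

We show that these profits have a finite sum, with a bound that does not depend on how long learning takes. Throughout, the queue starts empty, its rates are known, and its load satisfies $\rho<1$. For scale, the optimal reward has order $1/\gamma$ at a small discount rate $\gamma$, and a permanently wrong priority order loses an amount of order one. We make four contributions.

First, the greedy policy loses at most $C\gamma I/(1-\rho)^2$, for any number of classes and any joint prior with finite mean rewards (Theorem 1). The reward model enters only through $I$, the value of perfect information for a single choice between two classes, summed over pairs. In holding-cost terms, the excess over the Bayes optimum is bounded by one constant for all horizons.

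Second, when the priors are independent, the Whittle index policy has a guarantee of the same form (Theorem 2). This gives a proof of near-optimality in stable systems with any number of unknown classes.

Third, for one known and one unknown class, we determine the worst-case value of exploration exactly (Theorem 3). Per unit of $\gamma I$, it equals
$$\frac{\rho_2}{2(1-\rho_2)}\Big(\mathbb E[(\sigma_2^{\rm lo})^2]-\mathbb E[(\sigma_2^{\rm hi})^2]\Big),$$
where $\rho_2$ is the load of the unknown class and $\sigma_2^{\rm lo},\sigma_2^{\rm hi}$ are its stationary sojourn times at low and high priority. For two unknown and possibly correlated classes, we determine the constant within a factor of two.

Finally, no such bound holds for the cost of not knowing the rewards, or for the loss of Thompson sampling (Theorem 4). Both are at least of order $\gamma\log(1/\gamma)$ for a fixed uniform prior, and at least of order $\sqrt\gamma$ for a two-point prior chosen according to $\gamma$.

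## 2. Literature Review

Our work relates to three streams of research: scheduling with known parameters, learning in queues, and the analysis of simple Bayesian policies.

With known parameters, the $c\mu$ rule is optimal under broad conditions (Cox and Smith 1961, Buyukkoc et al. 1985). We use the decomposition of a linear cost into the workloads of nested sets of classes, which comes from the theory of conservation laws (Shanthikumar and Yao 1992). In our setting the ranking of the classes keeps changing, and the task is to bound the cost of following it with a delay.

In the second stream, LPW supply our model and the index. The other closest work is Krishnasamy et al. (2018). They observe that all work-conserving policies hold the same samples at the end of a busy cycle. They deduce that the empirical $c\mu$ rule, with unknown service rates, has constant regret against a scheduler who knows those rates. Their idea of free exploration is our starting point, but their constant depends on a positive separation between the true indices. Lee and Vojnović (2021) bound the worst-case regret for a fixed set of jobs with unknown holding costs. Freund et al. (2023), Zhong et al. (2024), and Bae et al. (2026) also compare a learner with an informed scheduler. Our benchmark is the Bayes-optimal policy, and we assume no separation. Theorem 4 shows that a comparison with the informed scheduler cannot yield our bounds.

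In the third stream, greedy policies are known to have small regret in some structured bandits (Mersereau et al. 2009, Bastani et al. 2021). Singhvi et al. (2026) compare the leading-order Bayes regret of greedy selection and Thompson sampling in high-dimensional Gaussian bandits. Sellke and Valiant (2026) show that, with independent arms, Thompson sampling makes at most twice as many mistakes in expectation as any other policy. Our bounds are additive and non-asymptotic, and they need no regularity of the prior or likelihood.

We borrow three general ideas. Information can be measured by the Jensen gap of a convex function (DeGroot 1962). Losses can be charged to a telescoping information budget (Russo and Van Roy 2016). The optimum can be bounded by giving the decision maker extra information (Brown et al. 2010). To our knowledge, neither the bounds below nor the sharp constant has appeared before.

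## 3. The Model

Section 3.1 describes the system. Section 3.2 defines the policies and the measures used to compare them.

### 3.1 Multi-class Scheduling with Unknown Rewards

One server attends to $K\ge2$ classes and starts empty. Class $k$ has Poisson arrivals of rate $\lambda_k>0$ and exponential service requirements of rate $\mu_k$, all independent. Let $\rho_k=\lambda_k/\mu_k$ and $\eta=\min_k\rho_k$, and assume $\rho=\sum_k\rho_k<1$. We call the arrival times, classes, and service requirements the *traffic*. The letter $C$ denotes finite constants that depend only on $K$, $\eta$, and $\mu_1,\dots,\mu_K$.

A parameter $\theta$ is drawn from an arbitrary prior. Given $\theta$, rewards are nonnegative, independent, and identically distributed within each class. Class $k$ has mean reward $r_k(\theta)$, with $\mathbb E r_k(\theta)<\infty$. The parameter and the rewards are independent of the traffic. A reward is collected and observed at service completion. Let $u_k=\mu_kr_k(\theta)$ be the true reward rate of class $k$. We say that the *priors are independent* if $\theta$ has independent components and the rewards of class $k$ depend only on the $k$th component. The model of LPW is of this kind. We do not require conjugacy.

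As in LPW, policies are preemptive and nonidling. They are nonanticipating, may randomize, and switch finitely often in bounded time. Within a class, customers are served in order of arrival. Let $\mathcal F_t$ be the manager's history and $m(t)=\mathbb E[u\mid\mathcal F_t]$. Let $Q_k(t)$ be the number of class-$k$ customers present, and $|Q|=\sum_kQ_k$. If policy $\pi$ has spent time $T_k^\pi(t)$ on class $k$ by time $t$, its expected cumulative and discounted rewards are
$$U^\pi(t)=\mathbb E[u\cdot T^\pi(t)],\qquad V^\pi=\gamma\int_0^\infty e^{-\gamma t}U^\pi(t)\,dt. \tag{1}$$
The Bayes-optimal value is $V^*=\sup_\pi V^\pi$.

### 3.2 Policies and Performance Measures

The *greedy policy* (gr) serves a nonempty class with the largest $m_k(t)$. For independent priors, the *Whittle index policy* (Wh) serves a nonempty class with the largest index
$$\nu_k(q,\chi)=\sup_{0<\tau\le B_k(q)}\frac{\mathbb E\int_0^\tau e^{-\gamma t}m_k(t)\,dt}{\mathbb E\int_0^\tau e^{-\gamma t}\,dt}. \tag{2}$$
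In (2), class $k$ is served without interruption from queue length $q$ and belief $\chi$, $B_k(q)$ is the resulting busy period, and $\tau$ is a stopping time. Uniformization turns (2) into equation (13) of LPW, up to a positive factor common to all classes. Both policies may break ties arbitrarily.

We compare a policy with the best policy for each deadline $t$ separately:
$$\operatorname{Gap}(\pi)=\int_0^\infty\Big(\sup_{\pi'}U^{\pi'}(t)-U^\pi(t)\Big)dt.$$
By (1),
$$V^*-V^\pi\le\gamma\operatorname{Gap}(\pi). \tag{3}$$
We also have $U^\pi(t)=t\sum_k\lambda_k\mathbb Er_k-\mathbb E\sum_kr_kQ_k(t)$. If the $r_k$ are read as holding cost rates, $\operatorname{Gap}(\pi)$ therefore bounds the excess cost of $\pi$ over the Bayes optimum on every finite horizon.

To measure uncertainty, let
$$\Psi(x)=\sum_{i<j}\max(x_i,x_j),\qquad I=\mathbb E\Psi(u)-\Psi(\mathbb Eu).$$
For two classes, $I$ is the most a manager would pay to learn $\theta$ before assigning a single unit of service time. It does not depend on how noisy the observations are.

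For $n\in\mathbb Z_+^K$, let $\mathcal H_n$ be generated by the first $n_k$ rewards of each class $k$. Define
$$M_n=\mathbb E[u\mid\mathcal H_n],\qquad \varphi(n)=\mathbb E\Psi(M_n).$$
By Jensen's inequality, $\varphi$ is nondecreasing and $\sup\varphi-\varphi(0)\le I$. Let $A(t)$ be the vector of arrival counts by time $t$, and set $\Phi(t)=\varphi(A(t))$. The jump $\Delta\Phi(r)$ at an arrival epoch $r$ measures the information brought by that customer.

## 4. The Value of Exploration

Sections 4.1 and 4.2 bound the losses of the greedy and Whittle index policies. Section 4.3 derives the sharp constant for two classes. All proofs are in the appendix.

### 4.1 The Greedy Policy in the General System

We first bound how long a policy can postpone an observation. Let $W(s)$ be the total workload, which is the same under all policies. Let $X_{-k}(s,t]$ be the work of classes other than $k$ arriving in $(s,t]$. Define
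$$\Gamma_k(s)=\inf\{t\ge s:W(s)+X_{-k}(s,t]\le t-s\},\qquad \Gamma(s)=\max_k\Gamma_k(s).$$
Put $D(s)=\Gamma(s)-s$ and $b(t)=\inf\{s:\Gamma(s)\ge t\}$. The *window* of a time $r$ is the interval $[b(r),\Gamma(\Gamma(r))]$. Its *size* $L(r)$ is one plus its length plus the number of arrivals in it.

These definitions apply to traffic on the whole real line. The actual system has no arrivals before time zero. We write $\mathbb E_k^0$ for expectation under stationary two-sided traffic with an extra class-$k$ customer at time zero.

**Lemma 1.** *(i) $\Gamma(s)$ is nondecreasing in $s$, and inserting customers cannot decrease $\Gamma$ or $L$. Under every policy, all customers present at time $s$ have left by time $\Gamma(s)$.*

*(ii) For all $k$ and $t\ge0$, $\ \mathbb EL(t)^2\le\mathbb E_k^0L(0)^2\le C/(1-\rho)^2$.*

Information and congestion depend on the same arrivals, so a prior might concentrate its information on moments of high congestion. The next lemma limits this effect. Let $F(r)\ge0$ be a function of the traffic as seen from a class-$k$ arrival at time $r$. Call $F$ *monotone* if it cannot decrease when the traffic is extended into the past, or when a class-$k$ customer is inserted before $r$.

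**Lemma 2.** *Let $f:\mathbb Z_+^K\to\mathbb R$ be nondecreasing with $\sup f-f(0)\le I$, and let $F$ be monotone. Then, summing over the class-$k$ arrival epochs $r>0$,*
$$\mathbb E\sum_r\big[f(A(r))-f(A(r)-e_k)\big]F(r)\le I\,\mathbb E_k^0F(0).$$

Taking $f=\varphi$ and $F=L^2$, and summing over the classes, gives
$$\Theta:=\mathbb E\sum_{r>0}L(r)^2\Delta\Phi(r)\le\frac{CI}{(1-\rho)^2}. \tag{4}$$

Suppose that a policy serves class $j(s)$ at time $s$. The expected reward rate it gives up is
$$\ell(s)=\max_{i:Q_i(s)>0}m_i(s)-m_{j(s)}(s),$$
with $\ell(s)=0$ when the system is empty.

**Lemma 3.** *Every policy $\pi$ satisfies*
$$\operatorname{Gap}(\pi)\le\Theta+C\,\mathbb E\int_0^\infty|Q(s)|\,\ell(s)\,ds.$$

The greedy policy has $\ell\equiv0$. Lemma 3, (3), and (4) thus give our first result.

**Theorem 1.** *In the stable, initially empty system of Section 3.1, for every joint prior and every $\gamma>0$,*
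$$\operatorname{Gap}(\mathrm{gr})\le\frac{CI}{(1-\rho)^2},\qquad V^*-V^{\rm gr}\le\frac{C\gamma I}{(1-\rho)^2}.$$

The two factors of $1/(1-\rho)$ have a simple meaning. Scheduling can advance an observation by about one low-priority waiting time, and during that time the observation can affect about one queue's worth of work. Each observation is advanced only once, and the information in all observations adds up to at most $I$.

### 4.2 The Whittle Index Policy

The Whittle index policy does give up immediate reward. We control the total through the option value built into the index.

Fix a class $j$, served without interruption as in (2). For a competing reward rate $w$, define
$$J_j(q,\chi,w)=\sup_{0\le\tau\le B_j(q)}\mathbb E\int_0^\tau e^{-\gamma t}(m_j(t)-w)\,dt,\qquad h_j(q)=\mathbb E\int_0^{B_j(q)}e^{-\gamma t}dt.$$
In a state of the full system, let
$$Y_{ij}=J_j(q_j,\chi_j,m_i)-h_j(q_j)(m_j-m_i)^+,\qquad Y=\sum_{i\ne j}Y_{ij}.$$
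Thus $Y_{ij}$ is the gain from being able to stop partway through the busy period, compared with accepting or rejecting all of it now. Let $\mathcal L$ be the generator of the queue lengths and beliefs under the current action, and let $\delta=\mathcal L\Psi(m)\ge0$.

**Lemma 4.** *Suppose that the priors are independent. Then $Y\ge0$, and an arrival cannot decrease $Y$. Under the Whittle index policy,*
$$\mathcal LY\ge\ell-C|Q|\,\delta.$$

Reward given up by the index policy is therefore matched by growth in option value or by information actually acquired. Both can be charged to $I$.

**Theorem 2.** *In the stable, initially empty system of Section 3.1, for all independent priors and every $\gamma>0$,*
$$\operatorname{Gap}(\mathrm{Wh})\le\frac{CI}{(1-\rho)^2},\qquad V^*-V^{\rm Wh}\le\frac{C\gamma I}{(1-\rho)^2}.$$

For a fixed system with a positive mean reward, the relative loss of the Whittle index policy is thus $O(\gamma^2)$ as $\gamma\to0$.

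### 4.3 The Sharp Constant for the Two-Class System

Let $K=2$. Write $Z=u_2-u_1$ and $Z_n=\mathbb E[Z\mid\mathcal H_n]$. Let $P_k$ be the policy that always gives priority to class $k$. The total processed work $T(t)=T_1^\pi(t)+T_2^\pi(t)$ does not depend on $\pi$.

Lay the service requirements of class 1 end to end on an $x$-axis, and those of class 2 on a $y$-axis. A policy decides, for each pair of work positions $(x,y)$, which is processed first. Only the pairs in the *corridor*
$$\mathcal C=\{(x,y):P_1\text{ processes }x\text{ first and }P_2\text{ processes }y\text{ first}\}$$
can be ordered in both ways. Let $n(x,y)=(n_1(x),n_2(y))$ count the customers whose work lies entirely before these positions. We say that $\pi$ *misorders* $(x,y)$ if it processes $x$ first while $Z_{n(x,y)}>0$, or $y$ first while $Z_{n(x,y)}<0$. Let $t(x,y)$ be the time at which $T$ reaches $x+y$.

**Lemma 5.** *There is a function $\bar U$, with $\bar U\ge U^\pi$ for all $\pi$, such that for every $\pi$ and every $\gamma\ge0$,*
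$$\int_0^\infty e^{-\gamma t}\big(\bar U(t)-U^\pi(t)\big)dt=\mathbb E\iint_{\mathcal C}e^{-\gamma t(x,y)}\,|Z_{n(x,y)}|\,\mathbf 1\{\pi\text{ misorders }(x,y)\}\,dx\,dy.$$
*For almost every $(x,y)\in\mathcal C$, both queues are nonempty when $\pi$ processes the first of $x$ and $y$.*

Let $\sigma_k^{\rm hi}$ and $\sigma_k^{\rm lo}$ be the stationary sojourn times of class $k$ at high and low preemptive priority. Define
$$\kappa_k=\frac{\rho_k}{2(1-\rho_k)}\Big(\mathbb E[(\sigma_k^{\rm lo})^2]-\mathbb E[(\sigma_k^{\rm hi})^2]\Big). \tag{5}$$

**Theorem 3.** *Consider the stable, initially empty system with $K=2$.*

*(i) For every joint prior, $\operatorname{Gap}(\mathrm{gr})\le(\kappa_1+\kappa_2)I$.*

*(ii) If the reward distribution of class 1 is known, then $\operatorname{Gap}(\mathrm{gr})\le\kappa_2I$. For every choice of rates with $\rho<1$, this constant is best possible:*
$$\sup\frac{V^*-V^{\rm gr}}{\gamma I}=\kappa_2,$$
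*where the supremum is over $\gamma>0$ and all such reward models with $I>0$. Two-point priors suffice to approach it.*

Part (ii) is the setting in which LPW prove their policy optimal, so $\kappa_2$ measures the largest advantage that their policy can have over the greedy one. For two unknown classes, the best constant lies between $\max(\kappa_1,\kappa_2)$ and $\kappa_1+\kappa_2$.

The constant is explicit. Let $a=\rho_1/\mu_1+\rho_2/\mu_2$ and $\bar w=a/(1-\rho)$. The workload just after a class-2 arrival has first and second moments
$$w_1=\bar w+\frac1{\mu_2},\qquad w_2=2\bar w^2+\frac{2(\rho_1/\mu_1^2+\rho_2/\mu_2^2)}{1-\rho}+\frac{2w_1}{\mu_2}.$$
The standard formulas recalled in the appendix then give
$$\kappa_2=\frac{\rho_2}{2(1-\rho_2)}\left[\frac{w_2}{(1-\rho_1)^2}+\frac{2\rho_1w_1}{\mu_1(1-\rho_1)^3}-\frac{2}{(\mu_2-\lambda_2)^2}\right].$$
Let $\rho\uparrow1$ with the service rates fixed and both loads bounded away from zero. Then
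$$\kappa_2\sim\frac{a^2}{\rho_1\rho_2(1-\rho)^2},$$
so the exponent in Theorem 1 cannot be improved.

## 5. Comparison with Benchmark Policies

One might suspect that the preceding bounds hold because all reasonable learning policies are nearly as good as an informed manager. We show that this is not the reason.

Let $V^{\rm FI}$ be the value of a manager who is told $\theta$. Let TS denote Thompson sampling as used by LPW: at each arrival and departure, it draws a parameter from the posterior and serves the nonempty class with the highest reward rate under that draw.

**Theorem 4.** *Fix the rates of a stable, initially empty two-class system. Let class 1 be known with $u_1=\mu_2/2$, and let class-2 rewards be Bernoulli with mean $\theta$. There are $c,\gamma_0>0$, depending only on the rates, such that the following hold for $\gamma\le\gamma_0$.*

*(i) If $\theta$ is uniform on $[0,1]$, then $V^{\rm FI}-V^*$ and $V^*-V^{\rm TS}$ are both at least $c\gamma\log(1/\gamma)$.*

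*(ii) If $\theta=\frac12\pm\sqrt\gamma$ with equal probabilities, then both are at least $c\sqrt\gamma$.*

By Theorem 3, the greedy policy loses only $O(\gamma)$ in case (i) and $O(\gamma^{3/2})$ in case (ii). In both cases, optimal exploration recovers a vanishing fraction of the cost of not knowing the rewards. Case (ii) belongs to the Bernoulli–Bernoulli family studied by LPW. In these examples, the greedy policy already captures almost all of the optimal policy's advantage over Thompson sampling, although it uses the queue lengths only to see which classes are present.

## 6. Conclusion

In a stable queue that starts empty, the lifetime value of exploration is at most a queueing constant times the one-shot value of perfect information. With one known and one unknown class, the best constant is determined by the second moments of the two priority sojourn times. The same accounting gives the Whittle index policy an additive guarantee for any number of independent classes.

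The bounds are most informative when $\gamma$ is small compared with $(1-\rho)^2$. They do not cover overload or an initial backlog, where exploration may matter more. We have not optimized the dependence on $K$, and our lower bound concerns only the greedy policy. Whether the Whittle index policy has a smaller heavy-traffic exponent with several unknown classes remains open.

## Appendix: Proofs

We use three standard facts. The first two are in Conway et al. (1967, Chapter 8), and the third is Theorem 4.1 of Last and Penrose (2017). In (F1) and (F2), an $M/G/1$ queue has arrival rate $\lambda'$, service requirement $\xi$, and load $\rho'<1$.

- **(F1)** A busy period started by work $w$ has mean $w/(1-\rho')$ and variance $w\lambda'\mathbb E\xi^2/(1-\rho')^3$.
- **(F2)** The stationary workload has mean $\bar w=\lambda'\mathbb E\xi^2/(2(1-\rho'))$ and second moment $2\bar w^2+\lambda'\mathbb E\xi^3/(3(1-\rho'))$.
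- **(F3)** (Mecke equation.) If $\mathcal P$ is a Poisson process with intensity measure $\Lambda$ and $g\ge0$ is measurable, then $\mathbb E\sum_{z\in\mathcal P}g(z,\mathcal P)=\int\mathbb Eg(z,\mathcal P\cup\{z\})\,\Lambda(dz)$.

Let $\omega$ comprise all the traffic and the random seeds of the policies under discussion. Write $\mathbb E_\omega$ for expectation given $\omega$. Let $N(s)$ be the vector of completion counts under the policy being analyzed. Given $\omega$, the event $\{N(s)=n\}$ belongs to $\mathcal H_n$, because on that event the policy has seen no other rewards. Since $\omega$ is independent of the parameter and the rewards,
$$m(s)=M_{N(s)}=\mathbb E[u\mid\omega,\mathcal F_s].$$
In particular, $\mathbb E[M_{A(t)}\mid\omega,\mathcal F_s]=m(s)$ for every $\omega$-measurable time $t\ge s$.

**Proof of Lemma 1:**

(i) For $s<s'$, we have $W(s')\ge W(s)+X_{-k}(s,s']-(s'-s)$. Any $t$ that satisfies the inequality defining $\Gamma_k(s')$ therefore satisfies the one defining $\Gamma_k(s)$. So $\Gamma$ is nondecreasing. Inserting customers can only increase $W$ and $X_{-k}$. It can therefore only increase $\Gamma$, decrease $b$, and enlarge each window.

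While a class-$k$ customer who was present at time $s$ remains, the server is busy and serves no later class-$k$ arrival. It works only on $W(s)$ and on new work of other classes. By time $\Gamma_k(s)$ it would have finished all such work, so the customer has left.

(ii) The first inequality follows from (i) and stationarity. For the second, we work under $\mathbb E_k^0$ and call a random variable *controlled* if its second moment is at most $C/(1-\rho)^2$.

By (F2), $W(0)$ is controlled. Each $\Gamma_i(0)$ is a busy period started by $W(0)$ in a queue of load at most $1-\eta$. By (F1), $\Gamma(0)$ is controlled. Let $X(0,t]$ be the total arriving work and $\Xi=\sup_{t\ge0}(X(0,t]-2t)$. This supremum is distributed as the stationary workload for a server of speed two, so $\mathbb E\Xi^2\le C$. Hence
$$W(\Gamma(0))\le W(0)+2\Gamma(0)+\Xi$$
is controlled. Since $\Gamma(0)$ is a stopping time for the traffic, (F1) applies again and shows that $\Gamma(\Gamma(0))$ is controlled.

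For $x>0$, the event $\{-b(0)>x\}$ implies $\{\Gamma(-x)\ge0\}$. The latter event does not depend on the extra customer. By stationarity, its probability is at most $\mathbb P(\Gamma(0)\ge x)$. So $b(0)$ is controlled.

Finally, apply the argument for $\Xi$ to arrival counts, in both directions of time. It gives a variable $\Xi'$ with $\mathbb E\Xi'^2\le C$ such that every interval $[-x,y]$ with $x,y\ge0$ contains at most $2(x+y)\sum_i\mu_i+\Xi'$ arrivals. Thus $L(0)$ is controlled. □

**Proof of Lemma 2:**

Extend the traffic to a stationary process on the whole line. This cannot decrease $F$. Let $\psi(n)=f(n+e_k)-f(n)\ge0$, and let $\tilde A(s)$ count the arrivals in the open interval $(-s,0)$. By (F3) and a time shift, the left side of the claimed inequality is at most
$$\lambda_k\int_0^\infty\mathbb E_k^0\big[\psi(\tilde A(s))F(0)\big]ds.$$
Insert a class-$k$ customer at time $-s$, with an independent service requirement. This leaves $\tilde A(s)$ unchanged and cannot decrease $F(0)$. Using (F3) in the other direction, we obtain the upper bound
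$$\mathbb E_k^0\Big[F(0)\sum_s\psi(\tilde A(s))\Big],$$
where $-s$ runs over the class-$k$ arrival epochs before zero. The terms of this sum are distinct increments of $f$ along the nondecreasing path $\tilde A$. Their sum is at most $I$. □

**Proof of Lemma 3:**

*Step 1: Information in transit.* Let $A^-(s)$ count the arrivals $r$ with $\Gamma(r)<s$. By Lemma 1, these form an initial segment of the arrival sequence, and $A^-(s)\le N(s)\le A(s)$. Define $\Phi^\pi(s)=\mathbb E_\omega\Psi(m(s))$. By Jensen's inequality, $\Phi^\pi$ is nondecreasing and
$$\varphi(A^-(s))\le\Phi^\pi(s)\le\Phi(s). \tag{6}$$
Let $G(s)=\Phi(\Gamma(s))-\varphi(A^-(s))$. This is the sum of $\Delta\Phi(r)$ over the arrivals with $r\le\Gamma(s)$ and $s\le\Gamma(r)$. For such $r$ and $s$, the interval $[s,\Gamma(s)]$ lies in the window of $r$. Interchanging the sum and the integral gives
$$\mathbb E\int_0^\infty D(s)G(s)\,ds\le\Theta. \tag{7}$$

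*Step 2: Workload comparison.* Fix $t$ and another policy $\pi'$. For a set $S$ of classes, let $W_S^\pi$ be its workload and $X_S$ its arriving work. Let $H_S(s,t)$ be the time in $[s,t]$ during which $\pi$ serves a class outside $S$ while a customer of $S$ is present. We claim that
$$W_S^\pi(t)-W_S^{\pi'}(t)\le H_S(b(t),t). \tag{8}$$
This is clear if $S$ contains all classes or if $W_S^\pi(t)=0$. Otherwise, take $k\notin S$ and $s<b(t)$, so that $\Gamma_k(s)<t$.

If $W_S^\pi$ vanishes somewhere in $[s,t]$, let $r$ be the arrival epoch at which it last becomes positive. Then
$$W_S^\pi(t)=X_S[r,t]-(t-r)+H_S(r,t)\le W_S^{\pi'}(t)+H_S(s,t).$$
If it does not vanish, let $r=\Gamma_k(s)$. Then $W_S^\pi(s)+X_S(s,r]\le r-s$, and so
$$\begin{aligned}W_S^\pi(t)&=W_S^\pi(s)+X_S(s,t]-(t-s)+H_S(s,t)\\&\le X_S(r,t]-(t-r)+H_S(s,t)\le W_S^{\pi'}(t)+H_S(s,t).\end{aligned}$$
Letting $s\uparrow b(t)$ proves (8).

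*Step 3: Reward comparison.* Write $\hat u=M_{A(t)}$ and $S_w=\{k:\hat u_k>w\}$. Given $\omega$, the allocations of both policies up to time $t$ are $\mathcal H_{A(t)}$-measurable. By (1) and (8),
$$\begin{aligned}U^{\pi'}(t)-U^\pi(t)&=\mathbb E\int_0^\infty\big(W_{S_w}^\pi(t)-W_{S_w}^{\pi'}(t)\big)dw\\&\le\mathbb E\int_{b(t)}^t\Big(\max_{i:Q_i(s)>0}\hat u_i-\hat u_{j(s)}\Big)ds,\end{aligned}$$
where the last integrand is zero when the system is empty.

Let $g$ be a nonempty class that maximizes $m_i(s)$. The integrand is at most
$$\sum_{i\ne g:\,Q_i(s)>0}(\hat u_i-\hat u_g)^++(\hat u_g-\hat u_{j(s)}).$$
Condition on $\omega$ and $\mathcal F_s$. The last term has mean $\ell(s)$. Because $m_i(s)\le m_g(s)$, the term for $i$ has mean
$$\mathbb E[\max(\hat u_i,\hat u_g)\mid\omega,\mathcal F_s]-\max(m_i(s),m_g(s)).$$
This is the Jensen gap of one summand of $\Psi$, and the other summands have nonnegative gaps. The $\mathbb E_\omega$-mean of the integrand is therefore at most $\Phi(t)-\Phi^\pi(s)+\mathbb E_\omega\ell(s)$.

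For $s>b(t)$ we have $t\le\Gamma(s)$, so (6) gives $\Phi(t)-\Phi^\pi(s)\le G(s)$. Hence
$$\sup_{\pi'}U^{\pi'}(t)-U^\pi(t)\le\mathbb E\int_0^\infty\mathbf 1\{s\le t\le\Gamma(s)\}\big(G(s)+\ell(s)\big)ds.$$
Integrating over $t$ and using (7) yields $\operatorname{Gap}(\pi)\le\Theta+\mathbb E\int_0^\infty D(s)\ell(s)\,ds$. Given $\mathcal F_s$, the remaining service requirements are exponential. So (F1) gives $\mathbb E[D(s)\mid\mathcal F_s]\le C|Q(s)|$, which completes the proof. □

**Proof of Lemma 4:**

Fix $i\ne j$ and put $w=m_i$. We drop the subscript $j$ from $J$, $h$, $q$, and $B$. The busy period is independent of the rewards, so the stopping times $0$ and $B$ earn $0$ and $h(q)(m_j-w)$, respectively. Thus $Y_{ij}\ge0$.

Couple the systems that start with $q$ and $q+1$ customers. Their queue lengths differ by one until time $B(q)$, so any stopping time feasible for the first is feasible for the second. If $m_j\le w$, then $Y_{ij}=J$, which is therefore nondecreasing in $q$. If $m_j>w$, the strong Markov property gives
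$$Y_{ij}=\sup_{\tau\le B}\mathbb E\big[e^{-\gamma\tau}h(Q_j(\tau))(w-m_j(\tau))\big]=\sup_{\tau\le B}\mathbb E\big[e^{-\gamma\tau}h(Q_j(\tau))(w-m_j(\tau))^+\big].$$
The second equality holds because $\tau$ can be replaced by $B$ on $\{m_j(\tau)>w\}$, and $h(0)=0$. The last expression is nondecreasing in $q$ because $h$ is. Arrivals do not change beliefs, so they cannot decrease $Y$.

For $q\ge1$, the stopping problem satisfies
$$J(q,\chi,w)=\max\left\{0,\ \frac{m_j-w+\lambda_jJ(q+1,\chi,w)+\mu_j\mathbb EJ(q-1,\chi',w)}{\gamma+\lambda_j+\mu_j}\right\}, \tag{9}$$
where a prime denotes the value after the next completion. The function $J$ is convex and continuous in $w$. It is positive for $w<\nu_j$ and zero for $w\ge\nu_j$. Hence the second term attains the maximum in (9) whenever $w\le\nu_j$. Stopping at the first event shows that $\nu_k\ge m_k$ for every nonempty class $k$. Also, when class $k$ is in service,
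$$0\le\mu_k\big(\mathbb E(m_j'-m_i')^+-(m_j-m_i)^+\big)\le\delta, \tag{10}$$
since the middle expression is the contribution of the pair $\{i,j\}$ to $\delta$. We distinguish three cases.

1. *Class $j$ is served and $\nu_j\ge w$.* By independence, $w$ does not move. Equation (9) gives $\mathcal LJ=\gamma J+w-m_j$, and a first-step argument gives $\mathcal Lh=\gamma h-1$. Therefore
$$\begin{aligned}\mathcal LY_{ij}&=\gamma Y_{ij}+(w-m_j)^+-\mu_jh(q-1)\big(\mathbb E(m_j'-w)^+-(m_j-w)^+\big)\\&\ge(m_i-m_j)^+-h(q)\delta.\end{aligned}$$

2. *Class $j$ is served and $\nu_j<w$.* Then $Y_{ij}=0$, so $\mathcal LY_{ij}\ge0$. Class $i$ must be empty, since otherwise $\nu_i\ge m_i>\nu_j$.

3. *Class $j$ is not served.* Arrivals cannot decrease $Y_{ij}$, and any jump of $w$ has mean zero. Convexity of $J$ and (10) give $\mathcal LY_{ij}\ge-h(q)\delta$.

If $\ell>0$, the served class $j$ and the best-looking nonempty class $i$ fall under Case 1 and contribute $\ell$. Finally, $h(q)\le q/(\mu_j-\lambda_j)\le q/(\mu_j\eta)$. Summing over the pairs proves the lemma. □

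**Proof of Theorem 2:**

By (3), (4), and Lemma 3, it suffices to bound $\mathbb E\int_0^\infty|Q|\ell\,ds$ by $CI/(1-\rho)^2$.

Consider the process $(|Q|+1)Y$, and let $Y'$ denote the value of $Y$ after a jump. At an arrival the process changes by $|Q|(Y'-Y)+2Y'-Y$, which is at least $|Q|(Y'-Y)$. At a departure it changes by $|Q|(Y'-Y)-Y$. Lemma 4 thus gives
$$\mathcal L\big((|Q|+1)Y\big)\ge|Q|\ell-C|Q|^2\delta-CY.$$
All terms are integrable on bounded intervals, because $Y\le C|Q|\sum_km_k$, $|Q(s)|\le\sum_kA_k(s)$, and $\mathbb E_\omega m(s)=\mathbb Eu$. Dynkin's formula yields, for every $t$,
$$\mathbb E\int_0^t|Q|\ell\,ds\le\mathbb E\big[(|Q(t)|+1)Y(t)\big]+C\,\mathbb E\int_0^\infty Y\,ds+C\,\mathbb E\int_0^\infty|Q|^2\delta\,ds. \tag{11}$$
Let $\bar Q(s)$ be the number of arrivals $r\le s$ with $\Gamma(r)\ge s$. By Lemma 1, it bounds both $|Q(s)|$ and $|Q(s-)|$. Moreover,
$$\bar Q(s)+1\le L(r)\qquad\text{whenever }r\le s\le\Gamma(r), \tag{12}$$
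because all the arrivals counted by $\bar Q(s)$ lie in the window of $r$.

*The terms containing $Y$.* Taking the positive part inside the definition of $J_j$ gives
$$Y_{ij}\le\mathbb E\int_0^{B_j}e^{-\gamma v}\big[(m_j(v)-m_i)^+-(m_j-m_i)^+\big]dv,$$
where $m_j(v)$ is the posterior mean after $v$ units of uninterrupted service. At time $s$, realize this hypothetical service with the actual remaining requirements, future arrivals, and rewards of class $j$. Then $B_j\le\Gamma_i(s)-s\le D(s)$, and every reward used belongs to a customer who arrives by time $\Gamma(s)$.

Given $\omega$ and $\mathcal F_s$, the mean of the bracket is the Jensen gap of $\max(x_i,x_j)$ produced by the rewards seen up to $v$. It lies between zero and
$$\hat G(s):=\mathbb E\big[\Psi(M_{A(\Gamma(s))})\mid\omega,\mathcal F_s\big]-\Psi(m(s)).$$
Thus $Y(s)\le K^2\,\mathbb E[D(s)\hat G(s)\mid\mathcal F_s]$. By (6), $\mathbb E_\omega\hat G(s)\le G(s)\le I$. Now (7) and (12) give
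$$\mathbb E\int_0^\infty Y\,ds\le K^2\Theta,\qquad\mathbb E\big[(|Q(t)|+1)Y(t)\big]\le K^2I\,\mathbb EL(t)^2.$$

*The term containing $\delta$.* At a class-$k$ completion epoch $s$, the conditional mean jump of $\Psi(m)$ is $d_s=\delta(s-)/\mu_k\ge0$. Conditioning on $\omega$ as well does not change this mean. Hence $\Phi^\pi(t)-\varphi(0)=\mathbb E_\omega\sum_{s\le t}d_s$, with $\pi=\mathrm{Wh}$. Completions occur at rate $\mu_k$ while class $k$ is served, so
$$\mathbb E\int_0^\infty|Q|^2\delta\,ds=\mathbb E\sum_s|Q(s-)|^2d_s\le\mathbb E\int_0^\infty\bar Q(s)^2\,d\Phi^\pi(s).$$
For a level $z\in(\varphi(0),\sup\Phi)$, let $r_z$ and $s_z$ be the first times at which $\Phi$ and $\Phi^\pi$ exceed $z$. By (6), $r_z\le s_z\le\Gamma(r_z)$. By (12),
$$\int\bar Q^2\,d\Phi^\pi=\int\bar Q(s_z)^2dz\le\int L(r_z)^2dz=\sum_rL(r)^2\Delta\Phi(r).$$
The expectation of the right side is $\Theta$.

By (4) and Lemma 1, each term on the right of (11) is at most $CI/(1-\rho)^2$. Letting $t\to\infty$ completes the proof. □

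**Proof of Lemma 5:**

Preemptive priority minimizes the workload of a class at all times, so $T_2^{P_1}(t)\le T_2^\pi(t)\le T_2^{P_2}(t)$. On the line $x+y=T(t)$, apart from one point, $\pi$ processes $y$ first exactly when $y<T_2^\pi(t)$. The section of the corridor on this line is therefore the interval $\mathcal C_t=(T_2^{P_1}(t),T_2^{P_2}(t))$. With $x=T(t)-y$, (1) gives
$$U^\pi(t)=U^{P_1}(t)+\mathbb E\int_{\mathcal C_t}Z\,\mathbf 1\{\pi\text{ processes }y\text{ first}\}\,dy. \tag{13}$$
Until it reaches $x$ or $y$, the policy observes only rewards in $\mathcal H_{n(x,y)}$. Given $\omega$, the indicator is therefore $\mathcal H_{n(x,y)}$-measurable, and we may replace $Z$ by $Z_{n(x,y)}$. Define
$$\bar U(t)=U^{P_1}(t)+\mathbb E\int_{\mathcal C_t}Z_{n(x,y)}^+\,dy. \tag{14}$$
Subtracting (13) leaves the integral of $|Z_{n(x,y)}|$ over the misordered pairs. The interval $\mathcal C_t$ is empty when the system is empty, and otherwise $T$ grows at unit rate. Changing variables from $(t,y)$ to $(x,y)$ proves the identity.

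Suppose that $(x,y)\in\mathcal C$ and that $\pi$ processes $x$ first, at time $t$. Excluding a null set of pairs, $T(t)<x+y$. Since $P_2$ processes $y$ first, $T_1^{P_2}(t)<x=T_1^\pi(t)$. Hence $T_2^{P_2}(t)>T_2^\pi(t)$, so class-2 work is waiting under $\pi$. The other case is symmetric. □

**Proof of Theorem 3:**

We bound $\int_0^\infty(\bar U-U^{\rm gr})\,dt$, which is at least $\operatorname{Gap}(\mathrm{gr})$. Note that $\varphi(n)=\mathbb Eu_1+\mathbb EZ_n^+$.

*Step 1: One pair of positions.* Fix $\omega$ and $(x,y)\in\mathcal C$, and write $n=(n_1,n_2)=n(x,y)$. Let $l(x)\le n_2$ be the number of class-2 completions at the time $P_1$ processes $x$. No policy reaches $x$ with fewer.

If the greedy policy processes $x$ first, it does so while class 2 is nonempty, by Lemma 5. Thus $Z_{(n_1,l)}\le0$ for some $l$ with $l(x)\le l\le n_2$. Let $\tau$ be the first such $l$, or $n_2$ if there is none. Optional stopping for the submartingale $l\mapsto Z_{(n_1,l)}^+$ gives
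$$\mathbb E_\omega\big[Z_n^+\mathbf 1\{x\text{ first}\}\big]\le\mathbb E_\omega\big[Z_n^+-Z_{(n_1,\tau)}^+\big]\le\varphi(n_1,n_2)-\varphi(n_1,l(x)). \tag{15}$$

*Step 2: Summing over the corridor.* Let $r_l$ be the arrival time of the $l$th class-2 customer. Let $\mathcal R_l\subseteq\mathcal C$ be the set of pairs $(x,y)$ such that

- $P_1$ processes $x$ before this customer leaves,
- $y$ belongs to a later class-2 customer, and
- $P_2$ processes $y$ before $x$.

Expand the right side of (15) into one-step increments. Its integral over $\mathcal C$ becomes
$$\sum_{l\ge1}\iint_{\mathcal R_l}\big[\varphi(n_1(x),l)-\varphi(n_1(x),l-1)\big]dx\,dy. \tag{16}$$
For $d\in\mathbb Z$, let $F_d(r_l)$ be the area of the part of $\mathcal R_l$ where $n_1(x)=A_1(r_l)+d$. This part involves a single class-1 customer, identified by its position relative to $r_l$. We set $F_d=0$ if there is no such customer.

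Each $F_d$ is monotone. The first condition above says that the class-1 customer arrives before the tagged customer leaves under $P_1$. For a given element of its work, the other two conditions select the class-2 work that arrives after $r_l$ and before $P_2$ processes that element. Adding earlier work can only postpone both of these times. Neither of the two permitted insertions changes which class-1 customer has label $d$.

Apply Lemma 2 to $F_d$ and $f(n)=\varphi((n_1+d)^+,n_2)$, and sum over $d$. The expectation of (16) is at most $I\,\mathbb E_2^0|\mathcal R|$, where $|\mathcal R|$ is the area of the region of a tagged customer in stationary traffic.

*Step 3: The mean area.* Let the tagged customer arrive at time zero, with sojourn times $\sigma^{\rm lo}$ under $P_1$ and $\sigma^{\rm hi}$ under $P_2$. Then $\sigma^{\rm hi}$ is the class-2 workload under $P_2$ at time zero, and $\sigma^{\rm lo}=W(0)+X_1(0,\sigma^{\rm lo}]$.

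Class-1 work that $P_2$ processes before time zero contributes nothing to $\mathcal R$. The remaining class-1 work that arrives before time $\sigma^{\rm lo}$ has total size $\sigma^{\rm lo}-\sigma^{\rm hi}$, and it all belongs to the current busy period. Under $P_2$, position $v$ of this work is reached at the end of a class-2 busy period started by work $\sigma^{\rm hi}+v$. Class-2 arrivals after time zero are independent of $(\sigma^{\rm hi},\sigma^{\rm lo})$. By (F1), the class-2 work arriving in that period has conditional mean $\rho_2(\sigma^{\rm hi}+v)/(1-\rho_2)$. Therefore
$$\mathbb E_2^0|\mathcal R|=\frac{\rho_2}{1-\rho_2}\,\mathbb E\int_0^{\sigma^{\rm lo}-\sigma^{\rm hi}}(\sigma^{\rm hi}+v)\,dv=\kappa_2.$$

The pairs misordered with $x$ first thus cost at most $\kappa_2I$. By symmetry, those misordered with $y$ first cost at most $\kappa_1I$. If class 1 is known, $\varphi$ does not depend on $n_1$, and the symmetric version of (15) vanishes. This proves both upper bounds.

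*Step 4: Sharpness.* Fix $0<\varepsilon<p<1$ and let $u_1=1+\varepsilon$. Let $\theta=\pm1$ with equal probabilities. A class-2 reward equals $1/\mu_2$ with probability $1-p$ and $(1+\theta)/\mu_2$ with probability $p$. Then $u_2=1+p\theta$ and $I=(p-\varepsilon)/2$. Let $l^*$ be the index of the first class-2 reward that differs from $1/\mu_2$. This reward reveals $\theta$. The index $l^*$ is geometric with parameter $p$ and is independent of $\theta$ and the traffic.

The greedy policy follows $P_1$ until customer $l^*$ leaves, and then uses the correct priority. Let $\pi^\circ$ follow $P_2$ until customer $l^*$ leaves, and then use the correct priority. Neither policy depends on $\varepsilon$, and their values are continuous in $\varepsilon$. We may therefore compare them at $\varepsilon=0$, where $Z_n=p\theta\,\mathbf 1\{n_2\ge l^*\}$.

Take $(x,y)\in\mathcal C$ with $n_2(y)\ge l^*$. Policy $\pi^\circ$ learns $\theta$ before it reaches either position. By the last statement of Lemma 5, it orders them correctly. So $\pi^\circ$ misorders almost no pairs. When $\theta=1$, the greedy policy misorders all of $\mathcal R_{l^*}$. Lemma 5 gives
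$$\lim_{\varepsilon\downarrow0}\frac{V^{\pi^\circ}-V^{\rm gr}}{\gamma I}\ge\mathbb E\iint_{\mathcal R_{l^*}}e^{-\gamma t(x,y)}dx\,dy.$$
As $\gamma\downarrow0$, the right side increases to $\mathbb E|\mathcal R_{l^*}|$.

The traffic seen from $r_l$ is distributed as the stationary traffic seen from a tagged class-2 customer, with everything up to and including the $l$th previous class-2 arrival deleted. For all large $l$, this deletion leaves the tagged customer's busy period unchanged. Fatou's lemma gives $\liminf_l\mathbb E|\mathcal R_l|\ge\kappa_2$. As $p\downarrow0$, we have $l^*\to\infty$ in probability. The supremum in (ii) is therefore at least $\kappa_2$. □

**Proof of Theorem 4:**

In this proof, $c$ denotes positive constants that depend only on the rates. Let $\bar V=\gamma\int_0^\infty e^{-\gamma t}\bar U(t)\,dt$. Lemma 5 and the proof of Theorem 3 show that
$$\bar V-\gamma\kappa_2I\le V^*\le\bar V. \tag{17}$$
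Only class-2 rewards carry information, so we index $Z_n$ and $\mathcal H_n$ by their number. Define
$$\alpha_n=\mathbb EZ^+-\mathbb EZ_n^+\ge\mathbb E\big[Z^-\mathbf 1\{Z_n>0\}\big],\qquad\beta_n=\mathbb E\big[Z_n^+\,\mathbb P(Z<0\mid\mathcal H_n)\big].$$
The informed manager can use $P_2$ when $Z>0$ and $P_1$ otherwise. By (14),
$$V^{\rm FI}-\bar V\ge\gamma\,\mathbb E\iint_{\mathcal C}e^{-\gamma t(x,y)}\alpha_{n_2(y)}\,dx\,dy.$$

For $\gamma\le1$ and $n\le2/\gamma$, consider the following event, which depends only on the traffic.

- Class-2 customer $n+1$ finds the system empty, at a time $r\le6/((1-\rho)\lambda_2\gamma)$, and has a requirement in $[2,3]$.
- Exactly one customer arrives in $(r,r+6]$. It belongs to class 1, arrives by time $r+1$, and has a requirement in $[1,2]$.

By the deletion coupling in Step 4 above, customer $n+1$ finds the system empty with probability at least $1-\rho$. By Markov's inequality, the bound on $r$ fails with probability at most $(1-\rho)/2$. The other requirements are independent of these two and have a fixed positive probability. So the event has probability at least $c$.

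On this event, the remaining work of the two customers spans a rectangle in $\mathcal C$ of area at least one. On that rectangle, $n_2(y)=n$ and $e^{-\gamma t(x,y)}\ge c$. Thompson sampling orders the whole rectangle by one posterior draw, made when the class-1 customer arrives. Rectangles for different $n$ are disjoint. Using Lemma 5 for the second inequality, we obtain
$$V^{\rm FI}-\bar V\ge c\gamma\sum_{n\le2/\gamma}\alpha_n,\qquad\bar V-V^{\rm TS}\ge c\gamma\sum_{n\le2/\gamma}\beta_n. \tag{18}$$

Let $\xi_n$ be the number of successes among the first $n$ class-2 rewards, and let $E_n=\{\sqrt n\le\xi_n-n/2\le2\sqrt n\}$.

(i) Under the uniform prior, $\xi_n$ is uniform on $\{0,\dots,n\}$. So $\mathbb P(E_n)\ge c/\sqrt n$ for large $n$. On $E_n$,
$$Z_n=\mu_2\frac{\xi_n-n/2}{n+2}\ge\frac c{\sqrt n}.$$
The posterior probability of $\{\theta\le z\}$ equals the probability that a $\mathrm{Binomial}(n+1,z)$ variable exceeds the observed value of $\xi_n$. For $z=\frac12-n^{-1/2}$ and large $n$, the central limit theorem shows that this is at least $c$ on $E_n$. Hence $\alpha_n,\beta_n\ge c/n$ for large $n$, and both sums in (18) are at least $c\log(1/\gamma)$.

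(ii) Let $1/\gamma\le n\le2/\gamma$. Under either value of $\theta$, the mean of $\xi_n$ is within $\sqrt{2n}$ of $n/2$. For small $\gamma$, the Berry–Esseen theorem gives $\mathbb P(E_n)\ge c$. The posterior log odds of the higher value are
$$(2\xi_n-n)\log\frac{1+2\sqrt\gamma}{1-2\sqrt\gamma}.$$
On $E_n$, they lie between two positive constants. Thus $Z_n\ge c\sqrt\gamma$ and $\mathbb P(Z<0\mid\mathcal H_n)\ge c$ on $E_n$. It follows that $\alpha_n,\beta_n\ge c\sqrt\gamma$, and both sums in (18) are at least $c/\sqrt\gamma$.

In both cases $I\le\mu_2$, so the term $\gamma\kappa_2I$ in (17) is of smaller order. Combining (17) and (18) proves the theorem. □
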